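# Locating a Rumor Source within Bounded Distance on Vertex-Transitive Networks from One Untruthful Answer per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor spreads on a known network under the susceptible-infected (SI) model with exponential delays. A querier sees the $N$ infected users and may ask them "Who told you?" Earlier guarantees for this problem concern regular trees and remove lies by repeating the question, which is useless if users stick to their story. We allow one answer per user. Independently across users, the answer is the true informer with probability $\varepsilon$ and a uniformly random neighbor otherwise.

We prove that on every connected vertex-transitive graph, finite or infinite, and for every $\varepsilon>0$, a least-squares fit to the answers lands within distance $O(\varepsilon^{-2}\log(2/(\varepsilon\delta)))$ of the source with probability at least $1-\delta$. The constant depends only on the degree. On each infinite vertex-transitive graph, for fixed $\varepsilon$ and $\delta$, a bounded distance is also achieved by asking $N^{o(1)}$ users interactively. Some assumption on the graph is necessary, since for small $\varepsilon$ the task is impossible on fully infected binary trees. The proofs show that the answers are noisy measurements of differences between infection times, and that effective resistance and volume growth cannot both be large on a vertex-transitive graph.

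## I. Introduction

False reports, computer worms and infections all pass from contact to contact, and one often needs to know where they began. The set of infected nodes, called the snapshot, is limited evidence. Shah and Zaman [3] showed that the maximum likelihood estimator (MLE) succeeds with probability bounded away from zero and one on regular trees of degree at least three. On the line its success probability tends to zero.

Choi, Moon, Woo, Son, Shin and Yi [1] proposed to question the infected users. In their model on the $d$-regular tree, a user names her informer correctly with probability $q>1/d$. The querier repeats each question and takes a vote, with a budget that does not depend on the outbreak size. Their analysis needs a tree, and it needs a user's repeated answers to be independent. They examine networks with cycles by simulation and leave hidden, heterogeneous truth probabilities for future work.

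In this paper we ask whether the condition $q>1/d$ is still enough when the network has cycles and each user answers only once. A lie can then never be outvoted, and even a true answer may point away from the source. We show that the condition is enough, for location within bounded distance, on every network in which all nodes look alike. Throughout, the graph is known and has bounded degree, delays are exponential, and lies are uniform and independent across users. We write $\varepsilon$ for the bias toward the truth, so that $\varepsilon=(dq-1)/(d-1)$ on a $d$-regular graph. Our contributions are as follows.

- **Batch querying.** We ask every infected user once and solve one Laplace equation. On every vertex-transitive graph, the result lies within distance $C\varepsilon^{-2}\log(2/(\varepsilon\delta))$ of the source with probability at least $1-\delta$, where $C$ depends only on the degree (Theorem 1). The algorithm does not need to know $\varepsilon$. It also covers hidden i.i.d. truth probabilities with mean above $1/d$.

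- **Interactive querying.** On every infinite vertex-transitive graph, for fixed $\varepsilon$ and $\delta$, it suffices to ask $N^{o(1)}$ users, each once. On those of polynomial growth, such as lattices, $O(\log N\log\log N)$ users suffice (Theorem 2). Unlike the budgets in [1], these grow with $N$.

- **Other graphs and lower bounds.** Without symmetry, batch querying still works if the exponential growth rate of the graph is below a constant times $\varepsilon^2$ (Proposition 2). At a larger constant times $\varepsilon^2$, every method can fail. The distance $\varepsilon^{-2}\log(1/\delta)$ is necessary on the line, up to a constant, for small $\varepsilon$ and $\delta$ (Proposition 3).

***Related work.*** Confidence sets of bounded size were obtained from the snapshot on regular trees by Khim and Loh [4], and improved by Addario-Berry et al. [5]. Choi et al. [2] refined the budgets of [1], again for regular trees and independent repetitions. Pinto et al. [6] introduced observers who report infection times, and Lecomte et al. [7] analyzed such queries on the path. For other growth models, recent work locates the start of a random walk on strongly transient vertex-transitive graphs [8] and the root of a random recursive tree with added noise edges [9].

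In noisy binary search on graphs [10], [11], true answers follow shortest paths in a known metric and errors can be overcome by asking again. The closest work on permanent errors is that of Boczkowski et al. [12], who found thresholds on the tolerable noise in trees. Our tree counterexample is an instance of that phenomenon, and uses a second-moment argument of the kind in [13].

Several tools are borrowed. Least-squares ranking from pairwise comparisons, and its connection with effective resistance, are well known [14], [15]. So are counting-process martingales for epidemics [16] and path counting in first-passage percolation [17]. Lemma 3 follows the gradient method of [18], [19], and Lemma 4 is in the spirit of the resistance bounds of [20]. What we add is the observation that informer reports measure time differences, and the resulting guarantees for all vertex-transitive graphs.

## II. Model and Preliminaries

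### A. Model

***Rumor diffusion.*** Let $G=(V,E)$ be a connected simple graph, finite or infinite, with maximum degree $d$, where $2\le d<\infty$. We write $\operatorname{dist}$ for hop distance and $B(x,r)$ for balls. The graph is *vertex-transitive* if any node can be mapped to any other by an automorphism. Examples are lattices, tori, regular trees and all Cayley graphs. In that case we put $\operatorname{vol}(r)=|B(x,r)|$, and we have $\operatorname{vol}(r+r')\le \operatorname{vol}(r)\operatorname{vol}(r')$.

The edges carry independent exponential delays $w_e$ of mean one. The infection time $\tau(v)$ is the least total delay of a path from the source $s$ to $v$. For $v\ne s$, the *informer* $\pi(v)$ is the predecessor of $v$ on that path. Fix an integer $N$ with $2\le N\le |V|$, and let $t$ be the time of the $N$-th infection, counting the source. The snapshot is $V_N=\{v:\tau(v)\le t\}$, and the *age* of a node is
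$$a(v)=(t-\tau(v))_+ .$$
The querier knows $G$ and $V_N$, but no times.

***Querying with one untruthful answer.*** Each $v\in V_N$ holds one answer $Y_v$, a neighbor of $v$, fixed before querying starts. Given the delays, the answers of the users $v\neq s$ are independent. With probability $\varepsilon\in(0,1]$ we have $Y_v=\pi(v)$, and otherwise $Y_v$ is uniform among all neighbors of $v$. The source names any neighbor she likes, even with knowledge of the other answers.

On a $d$-regular graph this is the direction question of [1], asked once, with $q=\varepsilon+(1-\varepsilon)/d$. If users have hidden i.i.d. truth probabilities $q_v$, independent of the delays, the answers have the same law as for $q=\mathbb E q_v$. Individual users may therefore be worse than random, provided $\mathbb Eq_v>1/d$.

***Goal.*** We seek an estimator $\hat s$ with $\mathbb P[\operatorname{dist}(\hat s,s)\le L]\ge1-\delta$ for every source, where $0<\delta<1$ and $L$ does not depend on $N$. Then $B(\hat s,L)$ is a confidence set of bounded size. The budget is the number of users asked. Logarithms are natural unless a base is shown.

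### B. Preliminaries: Unit Currents

A *flow* is an antisymmetric function $f$ on directed edges. Put $\operatorname{div}f(u)=\sum_{v\sim u}f(u,v)$ and $\|f\|^2=\sum_{e\in E}f(e)^2$. For a function $g$ on $V$, put $\nabla g(u,v)=g(u)-g(v)$. If $g$ is finitely supported, then $\langle f,\nabla g\rangle=\langle \operatorname{div}f,g\rangle$. The Laplacian is $\mathcal L=\operatorname{div}\nabla$, and
$$P=I-\mathcal L/(2d)$$
is the transition matrix of a lazy random walk. It is symmetric and positive semidefinite.

Let $\mathcal G$ be the $\ell^2$-closure of the gradients of finitely supported functions. Write $\mathbf 1_x$ for the indicator of $x$. Projecting the unit flow along a path from $x$ to $y$ onto $\mathcal G$ gives the unique flow $i_{xy}\in\mathcal G$ with divergence $\mathbf 1_x-\mathbf 1_y$. This is the unit electrical current, wired at infinity if $G$ is infinite. We use the standard facts [21, Chapters 2, 3, 9]
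$$R(x,y):=\|i_{xy}\|^2\le \operatorname{dist}(x,y),\qquad \|i_{xy}\|_\infty\le1. \tag{1}$$
Fix a node $o$. For a finitely supported $\varphi$ with sum zero, $i_\varphi=\sum_x\varphi(x)i_{xo}$ is the unique flow in $\mathcal G$ with divergence $\varphi$.

## III. Detection Using Batch Queries

### A. Challenges

The likelihood of a candidate source is a sum over all infection orders and all infection trees. It has no evident closed form once $G$ has cycles. Following the answers is also unreliable, since a chain of $n$ answers is entirely correct with probability $q^n$. We instead estimate the age of every node by a linear statistic and output the oldest.

### B. Algorithm Based on Least Squares

For a flow $f$, define
$$Z(f)=\sum_{v\in V_N}f(Y_v,v).$$
The *score* of a node is $H(x)=Z(i_{xo})$, so that $H(x)-H(y)=Z(i_{xy})$. Let
$$b(x)=|\{v\in V_N:Y_v=x\}|-\mathbf 1\{x\in V_N\}.$$
Since $\sum_{y\sim x}i_{xy}=\nabla\mathbf 1_x$, the score satisfies $\mathcal LH=b$. On a finite graph these are the normal equations for fitting a gradient to the reported directions. As $|b|\le d$, we have $|H-PH|\le1/2$, and hence
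$$|P^kH-H|\le k/2\qquad(k\ge0). \tag{2}$$

> **Algorithm 1: LS-Q**
>
> 1. Ask every user in $V_N$ once, and form $b$.
> 2. Compute $H$ on $V_N$, up to an additive constant. On a finite graph, solve $\mathcal LH=b$. On an infinite graph, the currents are given by the series in Lemma 2.
> 3. Output $\hat s\in\arg\max_{x\in V_N}H(x)$.

***Rationale.*** The edge from $u$ to $v$ transmits at rate one while $u$ is infected and $v$ is not. Up to time $t$, this period has length $(a(u)-a(v))_+$. Subtracting the two directions removes the positive parts:
$$\mathbb P[u\text{ told }v]-\mathbb P[v\text{ told }u]=\mathbb E[a(u)-a(v)].$$
Thus the direction of transmission across an edge is an unbiased measurement of an age difference. Summing against a current makes these differences telescope. Uniform lies contribute mean zero wherever the current is conserved.

### C. Detection Performance

The first result makes this precise on an arbitrary graph.

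**Proposition 1.** *Let $f$ be a deterministic flow with $0<\|f\|<\infty$, $\|f\|_\infty\le1$ and $\|\operatorname{div}f\|_1\le2$. For every $s$, $N$ and $z>0$,*
$$\mathbb P\Big[\,|Z(f)-\varepsilon\langle \operatorname{div}f,a\rangle|>\varepsilon z+3\Big]\le4\exp\Big(-\min\Big\{\frac{\varepsilon^2z^2}{64\|f\|^2},\frac{z}{16\|f\|_\infty}\Big\}\Big).$$

In particular, $(H(x)-H(y))/\varepsilon$ estimates $a(x)-a(y)$ with error of order $(1+\sqrt{R(x,y)})/\varepsilon$. The source must beat all distant competitors at once, which is straightforward when there are few of them.

**Proposition 2.** *There are $c_0,C>0$, depending only on $d$, with the following property. Suppose $|B(x,n)|\le Ae^{c_0\varepsilon^2n}$ for all $x$ and $n\ge 0$. Then for every $s$ and $N$, with probability at least $1-\delta$, LS-Q satisfies*
$$\operatorname{dist}(\hat s,s)\le C\varepsilon^{-2}\log\frac{2A}{\varepsilon\delta}.$$

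This covers every $\varepsilon>0$ on graphs of uniformly subexponential growth. Our main theorem shows that under symmetry no growth condition is needed.

**Theorem 1.** *For each $d$ there is a constant $C$ with the following property. Let $G$ be a connected vertex-transitive graph of degree $d$, finite or infinite. For every $s$, $N$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, LS-Q satisfies*
$$\operatorname{dist}(\hat s,s)\le C\varepsilon^{-2}\log\frac{2}{\varepsilon\delta}.$$

The next result shows what cannot be improved.

**Proposition 3.**

*(a) Let $G=\mathbb Z$, and let the source answer uniformly. For all estimators and every integer $L\ge0$,*
$$\liminf_{N\to\infty}\ \sup_s\ \mathbb P[\operatorname{dist}(\hat s,s)>L]\ge\tfrac14(1-\varepsilon^2)^{2L+2}.$$

*(b) Let $\varepsilon\le1/4$, and let $m$ be an integer with $1\le m\le1/(16\varepsilon^2)$. Let $G$ be the complete binary tree of height $n$, with each edge replaced by a path of $m$ edges. Suppose all nodes are infected and the source is a uniformly random leaf. Any list of $K$ nodes computed from the answers contains the source with probability at most $\sqrt{K(0.8)^n}$.*

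By (a), the distance in Theorem 1 has optimal order on the line for small $\delta\le\varepsilon\le1/2$. By (b) with $m=1$, transitivity cannot simply be dropped. Balls in the tree of (b) have size $O(m2^{r/m})$, so the largest allowed $m$ shows that the growth rate $\varepsilon^2$ in Proposition 2 has the right order.

## IV. Interactive Querying with Direction

### A. Algorithms Based on Sampling

We now reduce the number of users asked. Let $G$ be infinite and vertex-transitive. By the theorems of Gromov and Trofimov, in the form of [22, Theorem 5.11], one of two cases holds:

- *Polynomial growth:* $\operatorname{vol}(r)$ lies between two positive multiples of $r^D$ for all $r\ge1$, for some integer $D$.
- *Superpolynomial growth:* $\log\operatorname{vol}(r)/\log r\to\infty$.

Define the constants
$$\alpha=\frac1{e^2d},\qquad \beta=2+2\log(2d+2),\qquad\gamma=\frac{\alpha}{4\beta}.$$

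Under polynomial growth we repeatedly halve a ball containing the source. For each ordered pair $(x,y)$, fix in advance a shortest path, and let $f_{xy}$ be the unit flow along it.

> **Algorithm 2: NET-Q$(S,L_0)$**
>
> Start with any $u\in V_N$ and $L=2^{\lceil\log_2N\rceil}$. While $L>L_0$:
>
> 1. Choose a maximal subset $\mathcal N$ of $V_N\cap B(u,L)$ with pairwise distances greater than $\gamma L$.
> 2. For each $x\in\mathcal N$, estimate $Z(f_{xu})$ as follows. Sample $S$ nodes $v$ of the path uniformly with replacement, average $f_{xu}(Y_v,v)$, and multiply by the number of nodes on the path. Uninfected nodes contribute zero.
> 3. Replace $u$ by the node with the largest estimate, and halve $L$.
>
> Output $u$.

Under superpolynomial growth we climb the score $H$. To *evaluate* a node $x$ with parameter $M$, choose $n$ uniformly from $\{0,\dots,M-1\}$ and run the walk $P$ from $x$ for $n$ steps. Find $b$ at the endpoint by asking its infected neighbors, and record $Mb/(2d)$. Let $\hat H(x)$ be the average of $M^2\lceil\log^2N\rceil$ independent records.

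> **Algorithm 3: CLIMB-Q$(\theta)$**
>
> Put $M=\lceil N^\theta\rceil$ and $\ell=\lceil\theta\log N\rceil$. Start at any $x\in V_N$. For at most $M+3$ rounds:
>
> 1. Evaluate all nodes of $V_N\cap B(x,3\ell)$, and let $y$ maximize $\hat H$.
> 2. If $\hat H(y)\ge \hat H(x)+5$, replace $x$ by $y$. Otherwise stop.
>
> Output the last $y$.

Both algorithms store answers, so nobody is asked twice.

### B. Detection Performance

Climbing works because the score has no false summit at scale $\ell$.

**Proposition 4.** *Let $G$ be an infinite vertex-transitive graph of superpolynomial growth, and fix $\varepsilon\in(0,1]$ and $\theta>0$. With probability tending to one as $N\to\infty$, for every $x\in V_N$ with $\operatorname{dist}(s,x)>3\ell$ there is $y\in V_N\cap B(x,3\ell)$ with $H(y)\ge H(x)+10$.*

**Theorem 2.** *Let $G$ be an infinite connected vertex-transitive graph of finite degree. There is $C=C(G)$ such that, for all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, the following algorithms with suitable parameters achieve*
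$$\operatorname{dist}(\hat s,s)\le C\varepsilon^{-2}\log\frac{2}{\varepsilon\delta}$$
*with probability at least $1-\delta$ for every source.*

*(a) If $G$ has polynomial growth, NET-Q does so with budget at most $C\varepsilon^{-2}J\log(2J/\delta)$, where $J=\lceil\log_2N\rceil$.*

*(b) Otherwise, for every $\eta>0$ and all $N\ge N_0(G,\varepsilon,\delta,\eta)$, CLIMB-Q does so with budget at most $N^\eta$.*

## V. Proofs of Results

The four lemmas used below are proved in the Appendix.

### A. Proof of Proposition 1

We treat the randomness of the diffusion first. Let $A_{uv}=(a(u)-a(v))_+$ be the time in $[0,t]$ during which $u$ is infected and $v$ is not. By antisymmetry, summing over directed edges,
$$\sum_{(u,v)}f(u,v)A_{uv}=\langle f,\nabla a\rangle=\langle \operatorname{div}f,a\rangle .$$
Define
$$X=\sum_{v\in V_N\setminus\{s\}}f(\pi(v),v)-\langle \operatorname{div}f,a\rangle,\qquad Q=\sum_{(u,v)}f(u,v)^2A_{uv}.$$
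Ages differ by at most $w_e$ across an edge $e$, so $Q\le\sum_ef(e)^2w_e$.

Consider one step of the diffusion, and let $\partial$ be the set of directed edges from infected to uninfected nodes. Given the past, the waiting time $T$ is exponential with rate $|\partial|$. The transmitting edge $\xi$ is uniform in $\partial$ and independent of $T$. For real $\lambda$, put $W=\sum_{(u,v)\in\partial}e^{\lambda f(u,v)}$. Then
$$\mathbb E\big[e^{\lambda f(\xi)}e^{-T(W-|\partial|)}\mid\text{past}\big]=\frac W{|\partial|}\cdot\frac{|\partial|}W=1.$$
Multiplying over the $N-1$ steps gives
$$\mathbb E\exp\Big(\lambda\sum_{v\in V_N\setminus\{s\}}f(\pi(v),v)-\sum_{(u,v)}(e^{\lambda f(u,v)}-1)A_{uv}\Big)=1.$$
Since $e^x-1\le x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\lambda X-\lambda^2Q}\le1$ whenever $|\lambda|\,\|f\|_\infty\le1$. For $|\lambda|\le1/(4\|f\|_\infty)$, the Cauchy–Schwarz inequality yields
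$$\mathbb Ee^{\lambda X}\le\big(\mathbb Ee^{2\lambda X-4\lambda^2Q}\big)^{1/2}\big(\mathbb Ee^{4\lambda^2Q}\big)^{1/2}\le\prod_e\big(1-4\lambda^2f(e)^2\big)^{-1/2}\le e^{4\lambda^2\|f\|^2}.$$
Taking $|\lambda|=\min\{z/(16\|f\|^2),1/(4\|f\|_\infty)\}$ in Markov's inequality, we obtain
$$\mathbb P[|X|>z/2]\le2\exp\Big(-\min\Big\{\frac{z^2}{64\|f\|^2},\frac z{16\|f\|_\infty}\Big\}\Big). \tag{3}$$

Now condition on the delays. The terms $f(Y_v,v)$ with $v\ne s$ are independent, with means
$$\varepsilon f(\pi(v),v)-(1-\varepsilon)\frac{\operatorname{div}f(v)}{\deg v}.$$
The second parts of these means sum to at most 2 in absolute value, and the source's own term is at most 1 in absolute value. The squared lengths of the ranges of the terms sum to at most $4\sum_v\max_uf(u,v)^2\le8\|f\|^2$. By Hoeffding's inequality, their sum deviates from its mean by more than $\varepsilon z/2$ with probability at most $2\exp(-\varepsilon^2z^2/(16\|f\|^2))$. Together with (3), this proves the proposition. ∎

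### B. Proof of Proposition 2

**Lemma 1.** *A fixed self-avoiding path with $n$ edges has total delay at most $\sigma n$ with probability at most $(e\sigma)^n$. Moreover, for every integer $n\ge1$, each of the following fails with probability at most $e^{-n}$:*

*(i) $\tau(y)>\alpha n$ for all $y$ with $\operatorname{dist}(s,y)\ge n$;*

*(ii) $\tau(y)\le\beta n$ for all $y\in B(s,n)$.*

Let $\mathcal F_n$ be the event that
$$H(s)-H(x)\ge\varepsilon\alpha n/8\quad\text{for all }x\in V_N\text{ with }\operatorname{dist}(s,x)=n.$$
If $\mathcal F_n$ holds for all $n\ge L$, then LS-Q outputs a node at distance less than $L$ from $s$.

For $x\in V_N$ we have $a(s)-a(x)=\tau(x)$. Apply Proposition 1 to $i_{sx}$ with $z=\alpha n/2$, for every $x\in V$ at distance $n$ from $s$. Outside the exceptional events of that proposition and of Lemma 1(i), every such $x\in V_N$ satisfies $H(s)-H(x)\ge\varepsilon\alpha n/2-3$. Hence, for $n\ge8/(\varepsilon\alpha)$,
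$$\mathbb P[\mathcal F_n^c]\le e^{-n}+4\sum_{x:\operatorname{dist}(s,x)=n}\exp\Big(-\min\Big\{\frac{\varepsilon^2\alpha^2n^2}{256R(s,x)},\frac{\alpha n}{32}\Big\}\Big). \tag{4}$$
By (1), the minimum is at least $\varepsilon^2\alpha^2n/256$. With $c_0=\alpha^2/512$, the right side is at most $e^{-n}+4Ae^{-c_0\varepsilon^2n}$. Summing over $n\ge C\varepsilon^{-2}\log(2A/(\varepsilon\delta))$ gives at most $\delta$ for large $C$. ∎

### C. Proof of Theorem 1

We first express currents through the random walk.

**Lemma 2.** *Let $\varphi$ be finitely supported with sum zero, and put $g_M=\frac1{2d}\sum_{j<M}P^j\varphi$. Then $\nabla g_M\to i_\varphi$ in $\ell^2$. For every $k\ge0$,*
$$\|i_{P^k\varphi}\|^2=\frac1{2d}\sum_{j\ge2k}\langle\varphi,P^j\varphi\rangle .$$

On a vertex-transitive graph, $p_j=P^j(x,x)$ does not depend on $x$.

**Lemma 3.** *On a vertex-transitive graph, for all $x,y$ and all integers $j\ge0$ and $r\ge1$,*
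$$0\le p_j-P^j(x,y)\le2d\operatorname{dist}(x,y)^2(p_j-p_{j+1}), \tag{5}$$
$$p_j\le1/\operatorname{vol}(r)+2dr^2(p_j-p_{j+1}), \tag{6}$$
$$p_j\le1/\operatorname{vol}(r)+e^{-j/(2dr^2)}. \tag{7}$$

The next lemma says that when the source has many competitors, each comparison is accurate.

**Lemma 4.** *On a vertex-transitive graph, let $\operatorname{dist}(x,y)=n\ge2$ and $\varphi=\mathbf 1_x-\mathbf 1_y$. Put*
$$h=\frac{\log\operatorname{vol}(n)}n,\qquad r=\Big\lceil\frac{8\log n}h\Big\rceil,\qquad k=\lceil4dr^2\log n\rceil.$$
*Then $R(x,y)\le35r$. If $r\le n$, then also $\|i_{P^k\varphi}\|\le2/n$.*

In this proof all constants depend only on $d$. We show that
$$\mathbb P[\mathcal F_n^c]\le C_1e^{-c_1\varepsilon^2n}\qquad\text{for all } n\ge C_0\varepsilon^{-2}\log(2/\varepsilon). \tag{8}$$
By choosing $C_0$ large, we can make $n$, $\varepsilon^2n/\log n$ and $\varepsilon n/\log^3n$ exceed any given constant throughout this range. We may assume that some node is at distance $n$ from $s$. Take $h,r,k$ from Lemma 4, and note that $h\le\log(d+1)$.

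*Case 1: $h\le\alpha/64$.* The sum in (4) has at most $e^{hn}$ terms. Lemma 4 gives $hR(s,x)=O(\log n)$, and (1) gives $R(s,x)\le n$. Splitting the first quantity in the minimum into two halves and using one bound on each,
$$\frac{\varepsilon^2\alpha^2n^2}{256R(s,x)}\ge hn+\frac{\varepsilon^2\alpha^2n}{512}.$$
Also $\alpha n/32\ge hn+\alpha n/64$. Thus (4) implies (8).

*Case 2: $h>\alpha/64$.* Now $r=O(\log n)$ and $k=O(\log^3n)$. In particular, $r\le n$ and $k\le n'\le n/2$, where $n'=\lfloor\alpha n/(8\beta)\rfloor$. Suppose Lemma 1(i) holds at $\lceil n/2\rceil$ and Lemma 1(ii) holds at $n'$. This fails with probability at most $2e^{-n'}$.

Let $x\in V_N$ be at distance $n$ from $s$, and put $\varphi=\mathbf 1_s-\mathbf 1_x$. On $B(s,k)$ we have $a\ge t-\alpha n/8$. On $B(x,k)$ we have $\tau>\alpha n/2$. Since also $t\ge\tau(x)>\alpha n/2$, it follows that $a\le t-\alpha n/2$ there. Therefore
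$$\langle P^k\varphi,a\rangle\ge3\alpha n/8.$$

For each $x\in V$ at distance $n$, apply Proposition 1 to $f=i_{P^k\varphi}$ with $z=\alpha n/8$. Lemma 4 gives $\|f\|_\infty\le\|f\|\le2/n$. The total failure probability is therefore at most $4(d+1)^ne^{-cn^2}\le e^{-n}$, for a constant $c>0$. Outside these failures, the identity $Z(f)=P^kH(s)-P^kH(x)$ and (2) give
$$H(s)-H(x)\ge\varepsilon\alpha n/4-3-k\ge\varepsilon\alpha n/8$$
for all $x\in V_N$ at distance $n$. This proves (8).

Summing (8), we conclude that for large $C$,
$$\mathbb P\Big[\mathcal F_n\text{ holds for all }n\ge C\varepsilon^{-2}\log\frac2{\varepsilon\delta}\Big]\ge1-\delta. \tag{9}$$
The theorem follows. ∎

### D. Proof of Proposition 3

(a) Compare the sources $0$ and $2L+1$. The snapshot is an interval of $N$ nodes whose left end is $s-\mathrm{Bin}(N-1,1/2)$. The Hellinger affinity of the two snapshot laws therefore tends to one.

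Given a snapshot possible under both sources, the answers are independent. Their laws differ only at the $2L+2$ nodes of $[0,2L+1]$, and at each such node the affinity is at least $\sqrt{1-\varepsilon^2}$. The total affinity is thus $\rho\ge(1-o(1))(1-\varepsilon^2)^{L+1}$. The two error probabilities of any test sum to at least $\rho^2/2$. An estimate within distance $L$ determines which source is present, so the claim follows.

(b) Let $\mathbb P_0$ be the law of the answers when the root answers uniformly and every other node has its parent in the tree as informer. If the source is the leaf $x$, only the $mn$ proper ancestors of $x$ have different answer laws. The leaf itself has only one neighbor to name.

The $\chi^2$-divergence from $\mathbb P_0$ at the root is $\varepsilon^2$. At another ancestor it is $4\varepsilon^2/(1-\varepsilon^2)$ for degree two, and $3\varepsilon^2/(1+2\varepsilon)+3\varepsilon^2/(1-\varepsilon)$ for degree three. Each is at most $7\varepsilon^2$. Hence the likelihood ratio $\Lambda_x$ satisfies $\mathbb E_0\Lambda_x^2\le e^{7\varepsilon^2mn}\le1.6^n$. We may assume the list consists of leaves. By Cauchy–Schwarz, its success probability is
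$$2^{-n}\,\mathbb E_0\sum_{x\in\text{list}}\Lambda_x\le2^{-n}\sqrt{K\cdot2^n\cdot1.6^n}=\sqrt{K(0.8)^n}.\qquad∎$$

### E. Proof of Proposition 4

We first place the snapshot in a deterministic set of polynomial size. Let $r_N$ be the least $r$ with $\operatorname{vol}(r)\ge N$. Then $r_N\to\infty$ and $\operatorname{vol}(r_N)\le(d+1)N$. Put $m=\lceil\beta/\alpha\rceil$. By Lemma 1, with probability tending to one, $t\le\beta r_N$ and
$$V_N\subseteq U:=B(s,mr_N).$$
For large $N$ we have $|U|\le\operatorname{vol}(r_N)^m\le N^{2m}$.

Call a self-avoiding path with $\ell$ edges that starts in $U$ a *segment*. There are at most $\Gamma^\ell$ segments, where $\Gamma=de^{2m/\theta}$. We choose constants $\sigma,k,\Lambda$, in this order and independently of $N$, so that three events have probability tending to one.

*Event 1: every segment has total delay greater than $\sigma\ell$.* Take $\sigma=1/(e^2\Gamma)$. By Lemma 1, the failure probability is at most $e^{-\ell}$.

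*Event 2: for all $x,y\in U$,*
$$H(y)-H(x)\ge\varepsilon\big(P^ka(y)-P^ka(x)\big)-\varepsilon\sigma\ell/4-3-k. \tag{10}$$
By (7) with $r=\lfloor j^{1/3}\rfloor$, the sequence $p_j$ decays faster than every power of $j$. By Lemma 2, the flow $f=i_{P^k(\mathbf 1_y-\mathbf 1_x)}$ satisfies $\|f\|^2\le d^{-1}\sum_{j\ge2k}p_j$. We can therefore choose $k$ so that, for all $x,y$,
$$\|f\|_\infty\le\|f\|\le\min\Big\{1,\frac{\sigma\theta}{64(4m+1)}\Big\}.$$
Apply Proposition 1 with $z=\sigma\ell/4$, and then (2). For large $N$, inequality (10) fails for a given pair with probability at most $4N^{-4m-1}$. There are at most $N^{4m}$ pairs.

*Event 3: every segment contains a fast node.* Here $y$ is *fast* if all edges inside $B(y,k)$ have delay at most $\Lambda$. A segment contains at least $\ell/\operatorname{vol}(2k)$ nodes with disjoint $k$-balls. These nodes fail to be fast independently, each with probability at most $d\operatorname{vol}(k)e^{-\Lambda}$. Choose $\Lambda$ so that this is at most $(e\Gamma)^{-\operatorname{vol}(2k)}$. The event then fails with probability at most $e^{-\ell}$.

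Assume all these events, and take $N$ so large that $k\le\ell$. Let $x\in V_N$ satisfy $\operatorname{dist}(s,x)>3\ell$, and let $u$ be the earliest infected node of $B(x,k)$. Then $u\in V_N$ and $P^ka(x)\le a(u)$.

The chain of informers from $u$ to $s$ lies in $V_N$ and has more than $2\ell$ edges. Its first $\ell$ edges have total delay greater than $\sigma\ell$. Its next $\ell$ edges contain a fast node $y$, which lies in $B(x,3\ell)$. Hence
$$P^ka(y)\ge a(y)-k\Lambda\ge P^ka(x)+\sigma\ell-k\Lambda .$$
By (10), $H(y)-H(x)\ge3\varepsilon\sigma\ell/4-k\Lambda-3-k$, which exceeds 10 for large $N$. ∎

### F. Proof of Theorem 2

(a) Constants here depend only on $G$. Take
$$L_0=C'\varepsilon^{-2}\log\frac2{\varepsilon\delta},\qquad S=\lceil C'\varepsilon^{-2}\log(2J/\delta)\rceil,$$
with $C'$ large. The balls of radius $\lfloor\gamma L/2\rfloor$ around the nodes of $\mathcal N$ are disjoint and lie in $B(u,2L)$. By polynomial growth, $|\mathcal N|=O(1)$. There are at most $J$ rounds, which gives the stated budget.

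For each power of two $L>L_0$, we require that
$$|Z(f_{xu})-\varepsilon(a(x)-a(u))|\le\varepsilon\alpha L/32+3$$
for all $u\in B(s,L)$ and $x\in B(u,L)$. We also require Lemma 1(i) at $L/2$ and Lemma 1(ii) at $\lfloor\gamma L\rfloor$. Since $\|f_{xu}\|^2\le L$, Proposition 1 bounds the failure probability at scale $L$ by $O(L^{2D}e^{-c\varepsilon^2L})$ for a constant $c>0$. The sum over all these scales is at most $\delta/2$ for large $C'$.

Given the answers, Hoeffding's inequality shows that a sampled estimate differs from $Z(f_{xu})$ by more than $\varepsilon\alpha L/32$ with probability at most $2e^{-c\varepsilon^2S}$. There are $O(J)$ estimates, so all are accurate with probability at least $1-\delta/2$.

On these events we show by induction that $\operatorname{dist}(u,s)\le L$. This holds initially because $V_N$ is connected. Suppose it holds at the start of a round. By maximality, some node of $\mathcal N$ is within distance $\gamma L$ of $s$, and so has infection time at most $\alpha L/4$. Any node of $\mathcal N$ farther than $L/2$ from $s$ has infection time greater than $\alpha L/2$. Both nodes are infected, so their values of $\varepsilon a$ differ by more than $\varepsilon\alpha L/4$.

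Since $3\le\varepsilon\alpha L/32$, each estimate is within $3\varepsilon\alpha L/32$ of $\varepsilon(a(x)-a(u))$. The farther node therefore cannot win, which completes the induction. The output is within distance $L_0$ of $s$.

(b) Take $\theta=\eta/(4+3\log(d+1))$. The budget is at most
$$(M+3)(d+1)^{3\ell}\,dM^2\lceil\log^2N\rceil\le N^\eta$$
for large $N$.

By (5), $|P^jb|\le2Np_j$. Since $Z(\nabla g)=\langle g,b\rangle$, Lemma 2 shows that, after adding a constant,
$$H=\frac1{2d}\sum_{j\ge0}P^jb.$$
As $p_j$ decays faster than every power, the terms with $j\ge M$ contribute at most 1 in absolute value for large $N$. In particular, $|H|\le M/2+1$.

Each record lies in $[-M/2,M/2]$, and its mean over the querier's randomness is the sum of the first $M$ terms. By Hoeffding's inequality, an evaluation satisfies $|\hat H-H|\le2$ except with probability $2e^{-2\log^2N}$. Thus all evaluations satisfy it with probability tending to one.

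Assume this, the event of Proposition 4, and the event in (9) with $\delta/2$ in place of $\delta$. Each move raises $H$ by at least 1, so the stopping rule is met within $M+3$ rounds. If $\operatorname{dist}(s,x)>3\ell$, some evaluated node has $\hat H$ at least 6 above $\hat H(x)$, and the algorithm moves. Hence $s$ is evaluated in the last round, and the output $y$ satisfies $H(y)\ge H(s)-4$.

For large $C$, this is incompatible with $\mathcal F_n$ at $n=\operatorname{dist}(s,y)$ whenever $n>C\varepsilon^{-2}\log(2/(\varepsilon\delta))$. The total failure probability is $\delta/2+o(1)$, which is at most $\delta$ for large $N$. ∎

## VI. Conclusion

Under SI spreading with exponential delays, one answer per user locates the source within bounded distance on every vertex-transitive network of finite degree. It is enough that the answers are independent, that lies are uniform, and that the truth is more likely than chance. On each infinite network of this kind, a subpolynomial number of users suffices.

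We have not determined the optimal interactive budget, and Theorem 2(b) gives no explicit rate. The proofs use both the memorylessness of the delays and the symmetry of the lies. Other delay laws, coordinated lies, and an exact description of the graphs on which every positive bias suffices are left for future work.

## Appendix

### A. Proof of Lemma 1

A sum of $n$ independent delays is at most $\sigma n$ with probability at most $(\sigma n)^n/n!\le(e\sigma)^n$.

If (i) fails, some self-avoiding path from $s$ with $n$ edges has total delay at most $\alpha n$. This has probability at most $d^n(e\alpha)^n=e^{-n}$.

For (ii), fix a shortest path to each of the at most $(d+1)^n$ nodes of $B(s,n)$. Since $\mathbb Ee^{w_e/2}=2$, the failure probability is at most $(d+1)^n2^ne^{-\beta n/2}=e^{-n}$. ∎

### B. Proof of Lemma 2

The operator $T=I-\nabla\operatorname{div}/(2d)$ is a positive semidefinite contraction on $\mathcal G$. A fixed vector of $T$ has zero divergence, so it is orthogonal to $\mathcal G$ and must vanish. By the spectral theorem, $T^M\to0$ strongly.

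Comparing divergences gives $T^Mi_\varphi=i_{P^M\varphi}=i_\varphi-\nabla g_M$. Thus $\nabla g_M\to i_\varphi$, and
$$\|i_\varphi\|^2=\lim_M\langle i_\varphi,\nabla g_M\rangle=\lim_M\langle\varphi,g_M\rangle .$$
This is the formula for $k=0$. Applying it to $P^k\varphi$ gives the general case. ∎

### C. Proof of Lemma 3

Put
$$D_j(x,y)=\|P^{j/2}(\mathbf 1_x-\mathbf 1_y)\|^2=2(p_j-P^j(x,y)).$$
Then $\sqrt{D_j}$ satisfies the triangle inequality. For every $u$,
$$\sum_{v\sim u}D_j(u,v)=2(\mathcal LP^j)(u,u)=4d(p_j-p_{j+1}).$$
So $p_j$ is nonincreasing, and each edge has $D_j\le4d(p_j-p_{j+1})$. The triangle inequality along a shortest path gives (5).

Averaging (5) over $y\in B(x,r)$ and using $\sum_yP^j(x,y)=1$ gives (6). Rearranging (6),
$$p_{j+1}-\frac1{\operatorname{vol}(r)}\le\Big(1-\frac1{2dr^2}\Big)\Big(p_j-\frac1{\operatorname{vol}(r)}\Big),$$
and (7) follows by iteration. ∎

### D. Proof of Lemma 4

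If $r>n$, the claim follows from (1). Suppose $r\le n$. Submultiplicativity gives $\operatorname{vol}(n)\le\operatorname{vol}(r)^{2n/r}$, so
$$\operatorname{vol}(r)\ge e^{hr/2}\ge n^4.$$
By (7), $p_{2k}\le2n^{-4}$. By Lemma 2 and (5),
$$\|i_{P^k\varphi}\|^2\le2n^2\sum_{j\ge2k}(p_j-p_{j+1})\le4n^{-2}.$$

It remains to bound the terms with $j<2k$. Put $\rho_j=\min\{r,\lceil2/p_j\rceil\}$. Since $\operatorname{vol}(\rho)\ge\rho$ for $\rho\le n$, we have $1/\operatorname{vol}(\rho_j)\le p_j/2+n^{-4}$. Using (6) at radius $\rho_j$, and then $\rho_j\le\min\{r,3/p_j\}$,
$$p_j\le2n^{-4}+4d\rho_j^2(p_j-p_{j+1})\le2n^{-4}+4d\int_{p_{j+1}}^{p_j}\min\{r,3/u\}^2\,du .$$
The integral over $(0,\infty)$ equals $6r$, and $k\le5dn^3$. Hence $\sum_{j<2k}p_j\le10d+24dr$. Finally, $\langle\varphi,P^j\varphi\rangle\le2p_j$, so Lemma 2 gives
$$R(x,y)\le\frac1d\sum_{j<2k}p_j+4n^{-2}\le11+24r\le35r.\qquad∎$$
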